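# A Short Proof that Stochastic Data-Driven Predictive Control with Noise-Free Offline Data is Equivalent to Stochastic MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Li, Simpson-Porco and Smith that their stochastic data-driven predictive controller and model-based Stochastic Model Predictive Control (SMPC) generate the same closed-loop trajectory. The hypotheses are theirs. The plant is linear, time-invariant, minimal and stabilizable from the process noise, and the cost weights and sensor-noise variance are positive definite. The offline data are noise-free and persistently exciting, the data window is at least the lag, and the two controllers receive consistent noise variances and initial means. The proof pairs states that have the same free output response and shows that every step of SMPC preserves this pairing. One comparison of linear-quadratic problems treats both the feedback gain and the Kalman gain. One eigenvector argument shows that both data-driven Riccati equations are well posed.

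## I. Introduction

Output-feedback Stochastic Model Predictive Control (SMPC) combines a Kalman filter, a linear-quadratic regulator (LQR) and a chance-constrained optimization problem, each built from a state-space model of the plant. Stochastic Data-Driven Predictive Control (SDDPC), due to Li, Simpson-Porco and Smith [1], builds the same components from a larger *auxiliary model* whose coefficients come from recorded inputs and outputs. Their main theorem [1, Thm. 9] says that, with noise-free records and consistent tuning, the two controllers act identically on every realization of the online noise.

The proof in [1, Appendices E–I] has fourteen intermediate claims. It introduces a third state-space model, constructs maps among the three state spaces, and transports two Riccati equations along these maps. Our aim is to prove the theorem without this apparatus.

*Related Work:* The equivalence is extended to a distributionally robust controller in [2], which takes the properties of the auxiliary model from [1]; see also the thesis [3]. We know of no earlier simplification of the proof.

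It is well known that linear-quadratic-Gaussian controllers can be expressed through Markov parameters [4], and pairing the indistinguishable states of two systems is the idea behind bisimulation [5]. We apply both ideas to SMPC. A recent transfer of an LQR gain to a non-minimal realization, in continuous time and through a state map, is [6, Lemma 1]. The exactness of the data-based predictor is standard [7].

A redundant predictor has extra modes, which must be stable if the data-driven Riccati equations are to be well posed. For minimum-norm prediction of scalar signals, this stability goes back to Kumaresan [8]. Lee et al. [9] prove it for input-output predictors with one output, and for several outputs when each is predicted separately. The predictor of [1] couples the outputs, so we argue directly, in the spirit of the orthogonality proof of the minimum-phase property in [10].

We keep three ingredients of [1]: the detectability argument, the device of steering a trajectory to zero by feedback (see also [11, Lemma 1]), and the closing induction over time.

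*Contributions:* We prove [1, Thm. 9] under its original hypotheses, including the well-posedness of the data-driven design, and use none of the lemmas of [1]. There are three simplifications.

1. The third model and the maps between state spaces are replaced by one relation, equality of free responses.
2. The feedback gains are compared by observing that they solve the same optimization problem. The same observation, applied to the transposed systems, compares the Kalman gains.
3. Both stabilizability properties of the auxiliary model follow from one use of the identity $\ker W^\dagger=\ker W^{\mathsf T}$ for the data matrix $W$.

*Organization:* Section II describes the two controllers, the hypotheses and the classical facts we use. Section III states the intermediate results and deduces the theorem, and Section IV concludes. The remaining proofs are in the appendices.

*Notation:* We write $M^\dagger$ for the Moore–Penrose inverse and $z^*$ for the conjugate transpose. The operators $\operatorname{col}$ and $\operatorname{Diag}$ stack their arguments vertically and diagonally. Time intervals consist of integers, and $u_{[a,b)}:=\operatorname{col}(u_a,\dots,u_{b-1})$. The standard normal distribution function is $\Psi$. When two models are compared, bold symbols belong to the second.

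## II. Problem Statement

The plant is

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+Du_t+v_t, \tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. The design uses an initial mean $\mu$, a process-noise variance $\Sigma^{\mathsf w}=GG^{\mathsf T}$ and a sensor-noise variance $\Sigma^{\mathsf v}\succ0$. As in [1], we assume throughout that $(A,B)$ is controllable, $(A,C)$ is observable and $(A,G)$ is stabilizable. For a window length $L$, put $\mathcal O:=\operatorname{col}(C,CA,\dots,CA^{L-1})$.

The two controllers share $\Sigma^{\mathsf v}$ and the following parameters:

- horizons $L\le N$ and $1\le N_{\rm c}\le N$;
- weights $Q,R\succ0$, a penalty $\lambda_\theta>0$ and a reference $r_t$;
- constraint data $(e_i,f_i)$ for $1\le i\le q$, and a risk bound $\epsilon\in(0,1)$.

### A. Stochastic MPC: The Model-Based Design

A *model* is a tuple $(A,B,C,D,G,\mu)$ of any state dimension. It is *admissible* if $(A,B)$ and $(A,G)$ are stabilizable and $(A,C)$ is detectable. The plant's own model is admissible. We describe the controller of [1] for a general admissible model.

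*1) Gains and Variances:* Let $P$ and $\Sigma$ be the positive semidefinite solutions of

$$\begin{aligned}P&=A^{\mathsf T}P(A-BK)+C^{\mathsf T}Q(C-DK),\\ K&:=(R+B^{\mathsf T}PB+D^{\mathsf T}QD)^{-1}(B^{\mathsf T}PA+D^{\mathsf T}QC),\end{aligned} \tag{2}$$

$$\begin{aligned}\Sigma&=(A-L_{\mathsf L}C)\Sigma A^{\mathsf T}+GG^{\mathsf T},\\ L_{\mathsf L}&:=A\Sigma C^{\mathsf T}V^{-1},\qquad V:=C\Sigma C^{\mathsf T}+\Sigma^{\mathsf v}.\end{aligned} \tag{3}$$

They exist and are unique by (F2) below. The predicted input-output variances are

$$\Delta_s:=\operatorname{Diag}(0_{m\times m},V)+\sum_{j=0}^{s-1}T_jVT_j^{\mathsf T},\qquad T_j:=\begin{bmatrix}-K\\ C-DK\end{bmatrix}(A-BK)^jL_{\mathsf L}. \tag{4}$$

*2) Optimization Problem:* At a control step $k$, the controller holds two vectors $\hat\mu_k$ and $\bar\mu_k$. Nominal inputs $\bar u_{[k,k+N)}$ and a number $\theta\in[0,1]$ determine the nominal trajectory

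$$\bar x_k=(1-\theta)\hat\mu_k+\theta\bar\mu_k,\qquad \bar x_{t+1}=A\bar x_t+B\bar u_t,\qquad \bar y_t=C\bar x_t+D\bar u_t \tag{5}$$

for $t\in[k,k+N)$. With $t$ in this range and $1\le i\le q$, the controller solves

$$\begin{aligned}\underset{\bar u,\ \theta\in[0,1],\ \epsilon_{i,t}>0}{\text{minimize}}\quad&\sum_t\big(\|\bar y_t-r_t\|_Q^2+\|\bar u_t\|_R^2\big)+\lambda_\theta\theta\\ \text{subject to}\quad&e_i^{\mathsf T}\operatorname{col}(\bar u_t,\bar y_t)\le f_i-\sqrt{e_i^{\mathsf T}\Delta_{t-k}e_i}\;\Psi^{-1}(1-\epsilon_{i,t}),\\ &\textstyle\sum_i\epsilon_{i,t}=\epsilon,\\ &(\bar u_t,\bar y_t)\text{ is constant on }[k+N-L,k+N).\end{aligned} \tag{6}$$

As stated in [1], there is at most one optimal pair $(\bar u,\theta)$. This property of SMPC serves only to make the trajectory unambiguous. For completeness, we verify it in Appendix E.

*3) Implementation:*

> **Algorithm 1.** Set $\hat\mu_0=\bar\mu_0=\mu$. For $k=0,N_{\rm c},2N_{\rm c},\dots$:
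>
> 1. Solve (6), stopping if it has no minimizer. Compute $\bar x$ from (5) and set $\hat x_k=\bar x_k$.
> 2. For $t\in[k,k+N_{\rm c})$, apply $u_t$, measure $y_t$ and update the estimate according to
> $$u_t=\bar u_t-K(\hat x_t-\bar x_t),\qquad \hat x_{t+1}=A\hat x_t+Bu_t+L_{\mathsf L}(y_t-C\hat x_t-Du_t). \tag{7}$$
> 3. Set $\hat\mu_{k+N_{\rm c}}=\hat x_{k+N_{\rm c}}$ and $\bar\mu_{k+N_{\rm c}}=\bar x_{k+N_{\rm c}}$.

SMPC [1, Algorithm 1] is this algorithm with the plant's model. We have merged the two half-steps of the Kalman filter into one.

### B. SDDPC: The Data-Driven Design

*1) Offline Data:* Form the block-Hankel matrices of depth $L+1$ of a recorded input $u^{\rm d}$ and output $y^{\rm d}$. Split them as $\operatorname{col}(U_1,U_2)$ and $\operatorname{col}(Y_1,Y_2)$, where $U_2$ and $Y_2$ are the last block rows. Define

$$W:=\operatorname{col}(U_1,Y_1,U_2),\qquad [\mathbf\Gamma_{\mathsf U},\mathbf\Gamma_{\mathsf Y},\mathbf D]:=Y_2W^\dagger. \tag{8}$$

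*2) Auxiliary Model:* The auxiliary state consists of three registers with $L$ slots each. Their slots have sizes $m$, $p$ and $pL$, respectively. Let $Z$ be the block-diagonal matrix that shifts each register up one slot and fills its last slot with zero. Then $Z^L=0$ and $\|Z\|_2\le1$. Let $J_u,J_y,J_\rho$ insert a vector into the last slot of the respective register.

Let $S_j$ select the $j$th block of length $p$ from a vector in $\mathbb R^{pL}$, so that $S_j\mathcal O=CA^{j-1}$. Let $\operatorname{col}(\mathbf E,\mathbf F)$ have block rows $0\le i\le L$ and block columns $0\le j<L$, with block $S_{i-j}$ if $j<i$ and zero otherwise. Its last block row is $\mathbf F=[S_L,\dots,S_1]$. (The final block of $\mathbf F$ is misprinted in [1, Lemma 4]; compare [2, Lemma 3].) Set

$$\mathbf C:=[\mathbf\Gamma_{\mathsf U},\ \mathbf\Gamma_{\mathsf Y},\ \mathbf F-\mathbf\Gamma_{\mathsf Y}\mathbf E],\qquad \mathbf A:=Z+J_y\mathbf C,\qquad \mathbf B:=J_u+J_y\mathbf D. \tag{9}$$

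Given parameters $\Sigma^\rho$ and $\boldsymbol\mu$, SDDPC [1, Algorithm 2] is Algorithm 1 with the *auxiliary model* $(\mathbf A,\mathbf B,\mathbf C,\mathbf D,\mathbf G,\boldsymbol\mu)$, where $\mathbf G\mathbf G^{\mathsf T}=J_\rho\Sigma^\rho J_\rho^{\mathsf T}$. The choice of the factor $\mathbf G$ does not affect the algorithm.

### C. Our Objective: Equivalence from Classical Facts

A *run* is any sequence $(x_t,u_t,w_t)_{t\ge-L}$ that satisfies the state equation in (1). For a run, define $y_t^\circ:=Cx_t+Du_t$, $\rho_t:=\mathcal Ow_t$ and

$$\mathbf x_t:=\operatorname{col}\big(u_{[t-L,t)},\ y^\circ_{[t-L,t)},\ \rho_{[t-L,t)}\big),\qquad t\ge0. \tag{10}$$

The inputs and noises from time $t$ onward can be changed freely without changing $x_t$ or $\mathbf x_t$.

**Assumption 1** (Parameters of SDDPC [1, Assumption 8]).

- (a) $\mathcal O$ has full column rank.
- (b) The offline data come from (1) with $w=0$ and $v=0$. The input $u^{\rm d}$ is persistently exciting of order $L+n+1$, meaning that its block-Hankel matrix of that depth has full row rank.
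- (c) $\Sigma^\rho=\mathcal O\Sigma^{\mathsf w}\mathcal O^{\mathsf T}$. Accordingly, we take $\mathbf G=J_\rho\mathcal OG$.
- (d) Some run has $x_0=\mu$ and $\mathbf x_0=\boldsymbol\mu$.

In [1], condition (d) reads $\mu=\Phi_{\mathsf{orig}}\tilde\mu$ and $\boldsymbol\mu=\Phi_{\mathsf{aux}}\tilde\mu$ for some $\tilde\mu$. This is the same condition: those two matrices write out the solution formula of (1), giving $x_0$ and $\mathbf x_0$ in terms of $\tilde\mu=\operatorname{col}(u_{[-L,0)},x_{-L},w_{[-L,0)})$. The run in (d) need not be the one that the plant follows.

We will derive the equivalence from three facts, all of which are also used in [1].

**(F1) Fundamental lemma** [12, Thm. 1]. If $(A,B)$ is controllable and Assumption 1(b) holds, then every noise-free input-output trajectory of length $L+1$, stacked in the corresponding order, lies in the column space of $\operatorname{col}(W,Y_2)$.

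**(F2) LQR theorem** [13], [14]. If $(A,B)$ is stabilizable, $(A,C)$ is detectable and $Q,R\succ0$, then (2) has exactly one positive semidefinite solution $P$. Subject to $x_{t+1}=Ax_t+Bu_t$, the cost

$$\sum_{t\ge0}\big(\|Cx_t+Du_t\|_Q^2+\|u_t\|_R^2\big)$$

has minimum $x_0^{\mathsf T}Px_0$ over all input sequences, attained only by $u_t=-Kx_t$.

The case $D\ne0$ reduces to the usual case $D=0$ by the substitution $u=u'-(R+D^{\mathsf T}QD)^{-1}D^{\mathsf T}QCx$. This preserves stabilizability and detectability, and gives the positive definite weights $(Q^{-1}+DR^{-1}D^{\mathsf T})^{-1}$ and $R+D^{\mathsf T}QD$.

Fact (F2) also covers (3). After transposition, (3) is (2) for the *dual system* $(A^{\mathsf T},C^{\mathsf T},G^{\mathsf T},0)$ with weights $(I,\Sigma^{\mathsf v})$. Its solution is $\Sigma$ and its gain is $L_{\mathsf L}^{\mathsf T}$.

**(F3) Hautus test** [14]. A pair $(A,B)$ is stabilizable if and only if $z^*A=\lambda z^*$, $z^*B=0$ and $|\lambda|\ge1$ together imply $z=0$.

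## III. Equivalence of SDDPC and SMPC

Consider two models. For vectors or matrices $X$ and $\mathbf X$ whose columns lie in the respective state spaces, write

$$X\sim\mathbf X\quad\text{if}\quad CA^jX=\mathbf C\mathbf A^j\mathbf X\ \text{ for all }j\ge0. \tag{11}$$

This relation is preserved by sums and by right multiplication with a common matrix. Also,

$$X\sim\mathbf X\quad\Longrightarrow\quad CX=\mathbf C\mathbf X\ \text{ and }\ AX\sim\mathbf A\mathbf X. \tag{12}$$

We say that the models *match* if $D=\mathbf D$, $B\sim\mathbf B$, $G\sim\mathbf G$ and $\mu\sim\boldsymbol\mu$.

We first show that the auxiliary model matches the plant's model and is admissible. We then show that matching admissible models give the same controller.

### A. Properties of the Auxiliary Model

**Lemma 2** (Matching). *Under Assumption 1, every run satisfies*

$$\mathbf C\mathbf x_t=Cx_t,\qquad \mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf Bu_t+J_\rho\mathcal Ow_t\qquad(t\ge0), \tag{13}$$

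*and the auxiliary model matches the plant's model.*

*Proof.* See Appendix A. ∎

**Lemma 3** (Admissibility). *Under Assumption 1, the auxiliary model is admissible.*

*Proof.* See Appendix B. ∎

*Remark 1 (Role of the Pseudo-Inverse).* Exact prediction alone does not give Lemma 3. For the plant $y_t=u_{t-1}$ with $L=2$, the predictor $y_t=u_{t-1}+c\,(y_{t-1}-u_{t-2})$ is exact for every $c$, and its shift realization has the uncontrollable mode $c$. The proof must therefore use the particular choice (8). The corresponding step in [1, Claim 5.4] presupposes that a sequence of matrix powers converges, which our argument does not require.

### B. Feedback and Observer Gains

**Lemma 4** (Related Gains). *For two matching admissible models, the following hold.*

- (a) *If $X\sim\mathbf X$, then $KX=\mathbf K\mathbf X$ and $X^{\mathsf T}PX=\mathbf X^{\mathsf T}\mathbf P\mathbf X$.*
- (b) *$L_{\mathsf L}\sim\mathbf L_{\mathsf L}$ and $V=\mathbf V$.*

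*Proof.* See Appendix C. ∎

### C. Equivalence of the Control Algorithms

**Proposition 5** (Independence of the Model). *Let Algorithm 1 control the plant (1) with each of two matching admissible models, using the same shared parameters, initial plant state and noise realization. Then the two instances of problem (6) are identical at every control step, and the two state-input-output trajectories coincide.*

*Proof.* See Appendix D. ∎

**Theorem 6** (Equivalence of SMPC and SDDPC [1, Thm. 9]). *Let the standing assumptions of Section II and Assumption 1 hold. Then each Riccati equation of SDDPC has a unique positive semidefinite solution. For every initial state $x_0$ and every noise realization $\{w_t,v_t\}_{t\ge0}$, SMPC and SDDPC generate the same trajectory $\{x_t,u_t,y_t\}$ of (1).*

*Proof.* The auxiliary model is admissible by Lemma 3, so (F2) gives the first assertion. It matches the plant's model by Lemma 2, so Proposition 5 gives the second. ∎

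No feasibility assumption is needed. If (6) has no minimizer at some control step, both controllers stop at that step. Otherwise they agree for all time.

## IV. Conclusions

With its tuning fixed, the SMPC scheme of [1] depends on an admissible model only through $D$ and the sequence $CA^j[B,G,\mu]$, $j\ge0$. Under Assumption 1, the auxiliary model reproduces these quantities, and the pseudo-inverse makes it admissible. The equivalence theorem follows. Like the original, this proof does not address noisy offline data.

## Appendix A. Proof of Lemma 2

Since $\mathcal O$ has full column rank, $L$ noise-free input-output samples determine the state linearly. Hence $Y_2=MW$ for some matrix $M$, and so $Y_2W^\dagger W=Y_2$. By (F1), every noise-free trajectory therefore obeys

$$y_t=\mathbf\Gamma_{\mathsf U}u_{[t-L,t)}+\mathbf\Gamma_{\mathsf Y}y_{[t-L,t)}+\mathbf Du_t. \tag{14}$$

Taking a trajectory at rest before time $t$, with $u_t$ arbitrary, gives $\mathbf D=D$.

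Now take any run and any $t\ge0$. For $0\le j<i\le L$, the noise $w_{t-L+j}$ contributes $CA^{i-j-1}w_{t-L+j}=S_{i-j}\rho_{t-L+j}$ to $y^\circ_{t-L+i}$. Subtracting $\operatorname{col}(\mathbf E,\mathbf F)\rho_{[t-L,t)}$ from $y^\circ_{[t-L,t+1)}$ thus leaves a noise-free output for the same input. By (14),

$$y_t^\circ-\mathbf F\rho_{[t-L,t)}=\mathbf\Gamma_{\mathsf U}u_{[t-L,t)}+\mathbf\Gamma_{\mathsf Y}\big(y^\circ_{[t-L,t)}-\mathbf E\rho_{[t-L,t)}\big)+Du_t.$$

This says that $y_t^\circ=\mathbf C\mathbf x_t+Du_t$, which is the first identity in (13). The second follows by substituting it into the register update $\mathbf x_{t+1}=Z\mathbf x_t+J_uu_t+J_yy_t^\circ+J_\rho\rho_t$.

If we set the inputs and noises to zero from time $t$ onward, (13) gives $CA^jx_t=\mathbf C\mathbf A^j\mathbf x_t$ for all $j\ge0$. Hence $x_t\sim\mathbf x_t$ on every run, and Assumption 1(d) gives $\mu\sim\boldsymbol\mu$. On a run that vanishes before time $0$, the relation $x_1\sim\mathbf x_1$ reads

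$$Bu_0+w_0\sim\mathbf Bu_0+J_\rho\mathcal Ow_0.$$

Since $u_0$ and $w_0$ are arbitrary, $B\sim\mathbf B$ and $G\sim\mathbf G$. ∎

## Appendix B. Proof of Lemma 3

The pair $(\mathbf A,\mathbf C)$ is detectable because $\mathbf A-J_y\mathbf C=Z$ is nilpotent.

Suppose that $z^*\mathbf A=\lambda z^*$ with $|\lambda|\ge1$, and that either $z^*\mathbf B=0$ or $z^*\mathbf G=0$. By (F3), it suffices to show that $z=0$. Write $z=\operatorname{col}(a,b)$, where $b$ is the third register, and put $\zeta:=\operatorname{col}(a,0)$.

*Step 1: $a$ is orthogonal to the data.* Each column of $\operatorname{col}(U_1,Y_1,0)$ is the vector $\mathbf x_0$ of a run. Continue this run for $t\ge0$ as follows.

- If $z^*\mathbf B=0$, take $u_t=K_0x_t$ and $w_t=0$, with $A+BK_0$ Schur stable.
- Otherwise, take $u_t=0$ and $w_t=GK_0x_t$, with $A+GK_0$ Schur stable.

In both cases $x_t,u_t,w_t\to0$, so $\mathbf x_t\to0$ by (10). In both cases (13) gives $z^*\mathbf x_t=\lambda^tz^*\mathbf x_0$. As $|\lambda|\ge1$, this forces $z^*\mathbf x_0=0$. Hence $a^*\operatorname{col}(U_1,Y_1)=0$.

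*Step 2: $z$ vanishes.* By Step 1, $\operatorname{col}(a,0_m)$ lies in $\ker W^{\mathsf T}=\ker W^\dagger$. Therefore $\mathbf C\zeta=Y_2W^\dagger\operatorname{col}(a,0_m)=0$, and so $\mathbf A\zeta=Z\zeta$. Since $Z$ is block diagonal,

$$\lambda\|\zeta\|^2=z^*\mathbf A\zeta=z^*Z\zeta=\zeta^*Z\zeta.$$

Expanding the square and using $\|Z\|_2\le1\le|\lambda|$, we obtain

$$\|Z\zeta-\lambda\zeta\|^2=\|Z\zeta\|^2-|\lambda|^2\|\zeta\|^2\le0.$$

A nilpotent matrix has no nonzero eigenvalue, so $\zeta=0$. Then $z^*J_y=0$, which gives $z^*Z=z^*\mathbf A=\lambda z^*$. Nilpotency now gives $z=0$. ∎

## Appendix C. Proof of Lemma 4

(a) Fix a vector $\eta$, and start the two noise-free systems at $X\eta$ and $\mathbf X\eta$. Under an input sequence $u$, the first has output

$$CA^tX\eta+\sum_{s=0}^{t-1}CA^{t-1-s}Bu_s+Du_t.$$

The second has the same output, because $X\sim\mathbf X$, $B\sim\mathbf B$ and $D=\mathbf D$. The two problems in (F2) thus minimize the same function of $u$. Their optimal first inputs agree, so $KX\eta=\mathbf K\mathbf X\eta$. Their optimal values agree, so $\eta^{\mathsf T}X^{\mathsf T}PX\eta=\eta^{\mathsf T}\mathbf X^{\mathsf T}\mathbf P\mathbf X\eta$. Since $\eta$ is arbitrary and $P,\mathbf P$ are symmetric, (a) follows.

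(b) The proof of (a) applies to any two systems that satisfy the hypotheses of (F2) and have related input matrices, equal feedthrough and equal weights. We apply it to the dual systems $(A^{\mathsf T},C^{\mathsf T},G^{\mathsf T},0)$ and $(\mathbf A^{\mathsf T},\mathbf C^{\mathsf T},\mathbf G^{\mathsf T},0)$.

Put $X_j:=(CA^j)^{\mathsf T}$ and $\mathbf X_j:=(\mathbf C\mathbf A^j)^{\mathsf T}$. Since $G\sim\mathbf G$,

$$G^{\mathsf T}(A^{\mathsf T})^iX_j=(CA^{i+j}G)^{\mathsf T}=(\mathbf C\mathbf A^{i+j}\mathbf G)^{\mathsf T}=\mathbf G^{\mathsf T}(\mathbf A^{\mathsf T})^i\mathbf X_j\qquad(i,j\ge0).$$

So $X_j$ and $\mathbf X_j$ are related for the dual systems, and the case $j=0$ says that the dual input matrices are related. Part (a) now gives $L_{\mathsf L}^{\mathsf T}X_j=\mathbf L_{\mathsf L}^{\mathsf T}\mathbf X_j$ for every $j$, which is $L_{\mathsf L}\sim\mathbf L_{\mathsf L}$. For $j=0$ it also gives $C\Sigma C^{\mathsf T}=\mathbf C\boldsymbol\Sigma\mathbf C^{\mathsf T}$, which is $V=\mathbf V$. ∎

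## Appendix D. Proof of Proposition 5

By (12), $B\sim\mathbf B$ and Lemma 4(a), the relation $X\sim\mathbf X$ implies $(A-BK)X\sim(\mathbf A-\mathbf B\mathbf K)\mathbf X$. Starting from Lemma 4(b), we obtain

$$(A-BK)^jL_{\mathsf L}\sim(\mathbf A-\mathbf B\mathbf K)^j\mathbf L_{\mathsf L}\qquad(j\ge0).$$

Hence $T_j=\mathbf T_j$ in (4). Since $V=\mathbf V$, we have $\Delta_s=\boldsymbol\Delta_s$ for all $s$.

Suppose that at a control step $k$ the plant states agree, $\hat\mu_k\sim\hat{\boldsymbol\mu}_k$ and $\bar\mu_k\sim\bar{\boldsymbol\mu}_k$. This holds for $k=0$. For every $(\bar u,\theta)$, (5) and (12) give $\bar x_t\sim\bar{\mathbf x}_t$ on $[k,k+N]$, and so $\bar y_t=\bar{\mathbf y}_t$ on $[k,k+N)$. The two instances of (6) are therefore the same problem. Either both controllers stop, or both obtain the same $(\bar u,\theta)$, in which case $\hat x_k\sim\hat{\mathbf x}_k$.

Now suppose that at a time $t\in[k,k+N_{\rm c})$ the plant states agree and $\hat x_t\sim\hat{\mathbf x}_t$. Lemma 4(a), applied to $\hat x_t-\bar x_t\sim\hat{\mathbf x}_t-\bar{\mathbf x}_t$, shows that (7) gives the same $u_t$ in both loops. The plant then produces the same $y_t$ and $x_{t+1}$. The innovations $y_t-C\hat x_t-Du_t$ agree by (12). Since $B\sim\mathbf B$ and $L_{\mathsf L}\sim\mathbf L_{\mathsf L}$, (7) gives $\hat x_{t+1}\sim\hat{\mathbf x}_{t+1}$.

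After $N_{\rm c}$ such steps, line 3 of Algorithm 1 restores the induction hypothesis at the control step $k+N_{\rm c}$. ∎

## Appendix E. Uniqueness of the Optimal Pair in (6)

This appendix concerns SMPC alone. In [1], uniqueness is attributed to strong convexity in $(\bar u,\theta)$. The cost is only affine in $\theta$ when $\hat\mu_k=\bar\mu_k$, so we supply an argument.

Put $s_{i,t}:=\Psi^{-1}(\epsilon_{i,t})$. Every constraint becomes affine in $(\bar u,\theta,s)$ except $\sum_i\Psi(s_{i,t})=\epsilon$. Increasing $s_{i,t}$ relaxes the other constraints, so replacing this equality by "$\le\epsilon$" does not change the feasible pairs $(\bar u,\theta)$.

The set $\Omega:=\{s\in\mathbb R^q:\sum_i\Psi(s_i)\le\epsilon\}$ is closed under midpoints. For $\epsilon\le\frac12$, this holds because $\Psi$ is convex on $(-\infty,0]$; compare [15]. For general $\epsilon<1$, take $s,s'\in\Omega$. Inside $(-\infty,\Psi^{-1}(\epsilon))$, choose consecutive open intervals $I_1,\dots,I_q$ of standard Gaussian measure $\gamma(I_i)=\Psi(s_i)$. Choose $I_1',\dots,I_q'$ likewise for $s'$. The intervals $\frac12(I_i+I_i')$ are disjoint and lie in the same half-line, so their measures sum to at most $\epsilon$. Ehrhard's inequality [16] states, for intervals $I$ and $I'$, that

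$$\Psi^{-1}\big(\gamma(\tfrac12(I+I'))\big)\ge\tfrac12\Psi^{-1}(\gamma(I))+\tfrac12\Psi^{-1}(\gamma(I')).$$

Hence $\sum_i\Psi(\frac12(s_i+s_i'))\le\epsilon$.

The midpoint of two minimizers is therefore feasible. The output $\bar y$ is affine in $(\bar u,\theta)$, and the cost is $\lambda_\theta\theta$ plus a strictly convex function of $(\bar u,\bar y)$. So the two minimizers have the same $(\bar u,\bar y)$. Their costs are equal and $\lambda_\theta>0$, so they also have the same $\theta$. ∎
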